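# Viscosity-type extragradient algorithm for equilibrium and fixed point problems with a compact defect of monotonicity in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** We approximate a common solution of an equilibrium problem and a fixed point problem in a real Hilbert space without assuming pseudomonotonicity, quasi-nonexpansiveness or the existence of a Minty solution. Instead, one common solution must satisfy the usual inequalities on bounded sets up to a power-type defect, measured by a known compact linear operator $B$. If the feasible set is separable, this is needed only near that solution. For bi-functions that are convex in the second variable, and under mild regularity conditions in the norm topology, we give an extragradient algorithm whose whole sequence converges strongly to a common solution. In the pseudomonotone, quasi-nonexpansive case the limit is the viscosity solution. The algorithm uses no linesearch and none of the constants in the hypotheses. It does solve a growing number of finite-dimensional convex programs, and no rate is claimed. We also prove that no deterministic method based on evaluations of the data can give the same guarantee if $B$ is not compact. In infinite dimension the same holds if $B$ is unknown, or if the defect of the bi-function is allowed to be of first order.

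**Keywords** Equilibrium problem · Fixed point problem · Extragradient method · Viscosity approximation · Nonmonotone bi-function · Compact operator

**Mathematics Subject Classification** 47H10 · 47J25 · 65K15 · 90C33

## 1 Introduction

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$. The fixed point problem for $S:\mathcal K\to\mathcal H$ asks for $z\in\mathcal K$ with
$$Sz=z. \tag{1.1}$$
Its solution set is denoted by $\Lambda$. For nonexpansive $S$, the viscosity method of Moudafi [20] mixes $S$ with a contraction $\phi$ and converges strongly to the point $z=P_\Lambda\phi(z)$.

The equilibrium problem [4] for $g:\mathcal K\times\mathcal K\to\mathbb R$ asks for $z\in\mathcal K$ with
$$g(z,v)\ge0,\qquad\forall v\in\mathcal K. \tag{1.2}$$
Its solution set is denoted by $\Gamma$. Our subject is the combined problem of finding
$$z\in\Omega:=\Gamma\cap\Lambda. \tag{1.3}$$

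Building on the extragradient method of Hieu et al. [13], Husain and Asad [15] studied the scheme
$$w_n=\operatorname{prox}_{\tau_ng(u_n,\cdot)}(u_n),\quad v_n=\operatorname{prox}_{\tau_ng(w_n,\cdot)}(u_n),\quad u_{n+1}=\psi_n\phi(u_n)+(1-\psi_n)Sv_n. \tag{1.4}$$
Their Theorem 3.3 gives strong convergence to $z=P_\Omega\phi(z)$. It assumes that $g$ is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and subdifferentiable in the second. It also assumes that $S$ is strongly quasi-nonexpansive and that $I-S$ is demiclosed at zero.

Recent work on extragradient-type methods has weakened the smoothness assumptions for monotone operators; see [22, 25]. Without monotonicity, the standard hypothesis is the existence of a *Minty solution*, that is, a point $z$ with $g(u,z)\le0$ for all $u\in\mathcal K$. It was used by Ye and He [28] for variational inequalities, and by Strodiot et al. [24] and Dinh and Kim [9] for equilibrium problems. This line was continued in [7] and in [10], where joint weak continuity is dispensed with. These are the results closest to ours.

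Two other approaches should be mentioned. The weak Minty condition [1, 8] tolerates a sufficiently small multiple of the squared residual; in infinite dimension it is not comparable with our hypothesis. Global search handles nonmonotone problems on compact subsets of $\mathbb R^d$ [19].

In this paper we fix a compact linear operator $B$ and ask only that some $z\in\Omega$ satisfy
$$\begin{aligned}g(u,z)&\le c\|B(u-z)\|^{1+\alpha},\\ \kappa\|u-Su\|^2&\le\langle u-Su,u-z\rangle+c\|B(u-z)\|^{\alpha}.\end{aligned} \tag{1.5}$$
These inequalities are required on bounded sets, or only near $z$ when $\mathcal K$ is separable. The constants $c\ge0$ and $\kappa,\alpha>0$ are unknown, and $c$ may be arbitrarily large. The set $\Omega$ may then be disconnected, and Minty solutions need not exist even locally. We prove the following.

1. Under (1.5) and the convexity and regularity conditions (A1)–(A3) below, Algorithm 1 converges strongly to a point of $\Omega$ (Theorem 3.3). No Lipschitz-type condition, weak continuity or demiclosedness is required. The hypotheses of [15] are a special case, and under them we obtain the same limit.
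2. For a bounded linear operator $B$, a deterministic evaluation-based method that converges on this whole class exists if and only if $B$ is compact. In infinite dimension, neither the knowledge of $B$ nor the restriction $\alpha>0$ can be dropped (Corollary 5.1).

The generality has a cost. Algorithm 1 uses two proximal steps and one value of $S$ per iteration, as (1.4) does. But it also projects onto $\mathcal K$, stores cuts, and solves finite-dimensional convex programs whose number can grow very quickly. We claim convergence, not efficiency. For $B=I$ on $\mathbb R^d$ the class contains the Lipschitz Brouwer problem, whose worst-case cost is exponential in $d$ [14].

Several ingredients are borrowed. Compact defects are classical in existence theory, for instance in Gårding's inequality and in Dubinskii's operators of semibounded variation [11]. Step 2 of the algorithm is the shrinking projection method [26], a descendant of Haugazeau's method [12], in the viscosity form of Kimura and Nakajo [17]. Nonconvex exclusion cuts go back to Lipschitz global optimization [23]. The key tool here is Lemma 2.3, which selects a norm-convergent sequence, one term at a time, from nested weakly compact sets that need not be convex. Its level-by-level construction is in the spirit of the low basis theorem [16] and the Borwein–Preiss principle [5]. The negative result uses a resisting oracle in the sense of [21].

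Section 2 contains the assumptions and auxiliary results. Section 3 presents the algorithm and its convergence, and Section 4 gives applications. Section 5 contains an example and the sharpness results.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto a non-empty closed convex set $C$. Balls are closed, and $2Q$ is the ball with the same centre as $Q$ and twice its radius. A *polyhedron* is an intersection of finitely many closed half-spaces, with $\mathcal H$ itself allowed. Throughout, $B:\mathcal H\to\mathcal Y$ is a bounded linear operator into a Banach space.

**Definition 2.1** The bi-function $g$ is

(i) *pseudomonotone* if $g(u,v)\ge0$ implies $g(v,u)\le0$;

(ii) *of Lipschitz type* if there are $\lambda_1,\lambda_2>0$ such that
$$g(u,w)\le g(u,v)+g(v,w)+\lambda_1\|u-v\|^2+\lambda_2\|v-w\|^2,\qquad\forall u,v,w\in\mathcal K.$$

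The mapping $S$ is *quasi-nonexpansive* if $\|Su-z\|\le\|u-z\|$ for all $u\in\mathcal K$ and $z\in\Lambda$.

We shall use the identity
$$\tfrac12\|u-Su\|^2-\langle u-Su,u-x\rangle=\tfrac12\big(\|Su-x\|^2-\|u-x\|^2\big). \tag{2.1}$$

**Definition 2.2** A point $z\in\Omega$ is *$B$-Minty on* $U\subset\mathcal H$ if there are $c\ge0$ and $\kappa,\alpha>0$ such that (1.5) holds for all $u\in\mathcal K\cap U$.

For a convex lower semicontinuous function $f:\mathcal K\to\mathbb R$ and $\tau>0$, let $\operatorname{prox}_{\tau f}(u)$ be the minimizer of $\tau f+\frac12\|\cdot-u\|^2$ over $\mathcal K$.

**Lemma 2.1** [2] *If $w=\operatorname{prox}_{\tau f}(u)$, then $\tau(f(v)-f(w))\ge\langle u-w,v-w\rangle$ for all $v\in\mathcal K$.*

Every non-empty weakly closed set contains a point nearest to any given point. The next fact is standard.

**Lemma 2.2** *Let $X_1\supset X_2\supset\cdots$ be weakly closed sets with $X_\infty:=\bigcap_nX_n\ne\emptyset$. Let $p_n$ be a point of $X_n$ nearest to $a\in\mathcal H$. Then $\operatorname{dist}(p_n,X_\infty)\to0$. If the sets are convex, then $p_n\to P_{X_\infty}a$.*

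*Proof* We have $\|p_n-a\|\le\operatorname{dist}(a,X_\infty)$. Hence every subsequence has a further subsequence converging weakly to some $p$, and $p\in X_\infty$. Along it,
$$\operatorname{dist}(a,X_\infty)\le\|p-a\|\le\liminf\|p_n-a\|\le\limsup\|p_n-a\|\le\operatorname{dist}(a,X_\infty).$$
So $p$ is a point of $X_\infty$ nearest to $a$, and convergence of the norms makes the convergence strong. Both assertions follow. □

For nonconvex sets the nearest points $p_n$ may oscillate. The following rule removes the oscillation.

**Anchor rule.** The rule keeps a finite list $(a_0,\dots,a_d)$ of points, initially $(a_0)$. When applied to a non-empty weakly compact set $X$, it does the following.

1. Find the largest $j\in\{0,\dots,d\}$ such that $\operatorname{dist}(a_i,X)\le2^{-i}$ for all $1\le i\le j$.
2. Choose a point $p\in X$ nearest to $a_j$.
3. Replace the list by $(a_0,\dots,a_j,p)$ and return $p$.

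**Lemma 2.3** *Apply the anchor rule successively to non-empty weakly compact sets $X_1\supset X_2\supset\cdots$, each of which may depend on the earlier outputs. Then the outputs $p_n$ converge strongly to a point of $X_\infty=\bigcap_nX_n$.*

*Proof* By weak compactness, $X_\infty\ne\emptyset$. Let $j_n$ be the index found in the $n$th application. We show by induction on $k$ that $j_n\ge k$ for all large $n$. This is clear for $k=0$.

Suppose that $j_n\ge k$ for $n\ge n_0$. Then $a_0,\dots,a_k$ no longer change. Assume that $j_n=k$ for infinitely many $n\ge n_0$. For these $n$, the new entry $a_{k+1}=p_n$ is a point of $X_n$ nearest to the same point $a_k$. By Lemma 2.2, one of these entries satisfies
$$\operatorname{dist}(a_{k+1},X_\infty)\le2^{-k-1}.$$
In every later application, $a_1,\dots,a_k$ pass the test by the induction hypothesis. This entry $a_{k+1}$ passes too, and is therefore kept, because each set contains $X_\infty$. Thus $j_n\ge k+1$ from then on, a contradiction. The induction is complete.

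By construction, every list satisfies $\|a_{i+1}-a_i\|\le2^{-i}$ for $i\ge1$. Given $k\ge1$, all sufficiently late outputs therefore lie within $2^{1-k}$ of the final value of $a_k$. Hence $\{p_n\}$ is a Cauchy sequence. Its limit lies in each closed set $X_n$. □

**Lemma 2.4** *Let $B$ be compact, let $Q$ be a ball and let $\varepsilon>0$. There is a finite family of pairs $(D,b)$, with $D$ a polyhedron and $b\in\mathcal Y$, such that the sets $D$ cover $Q$ and $\|Bx-b\|\le\varepsilon$ for $x\in D\cap Q$.*

We call such a family an *$\varepsilon$-cover* of $Q$.

*Proof* There are finite-rank orthogonal projections $P$ with $\|B-BP\|$ arbitrarily small. Otherwise we could choose inductively an orthonormal sequence with $\inf_i\|Be_i\|>0$, contradicting compactness.

Choose $P$ with $\|(B-BP)x\|\le\varepsilon/2$ on $Q$. Cover $P(Q)$ by finitely many cubes in the range of $P$ whose images under $B$ have diameter at most $\varepsilon/2$. For each cube, let $D$ be its preimage under $P$ and let $b$ be the image of its centre under $B$. □

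**Assumption 2.1**

**(A1)** For each $u\in\mathcal K$, $g(u,u)=0$ and $g(u,\cdot)$ is convex and lower semicontinuous.

**(A2)** At least one of the following holds.

(a) For every $x\in\mathcal K$ and $\varepsilon>0$ there is $\delta>0$ such that all $u,v,w\in\mathcal K$ within distance $\delta$ of $x$ satisfy $g(u,x)\le\varepsilon$ and
$$g(u,w)\le g(u,v)+g(v,w)+\varepsilon\big(\|u-v\|+\|v-w\|\big). \tag{2.2}$$

(b) If $u_n\to x$ in $\mathcal K$, then $g(u_n,\cdot)\to g(x,\cdot)$ uniformly on bounded subsets of $\mathcal K$.

**(A3)** If $u_n\to x$ in $\mathcal K$ and $u_n-Su_n\to0$, then $Sx=x$.

**(A4)** Some $z\in\Omega$ is $B$-Minty on every bounded set, with constants that may depend on the set. Alternatively, $\mathcal K$ is separable and some $z\in\Omega$ is $B$-Minty on a neighbourhood of $z$.

**Remark 2.1** The hypotheses of [15] imply Assumption 2.1 for every $B$, including $B=0$. Subdifferentiability gives lower semicontinuity. The Lipschitz-type condition and upper semicontinuity give (A2)(a), and demiclosedness gives (A3). By (2.1), pseudomonotonicity and quasi-nonexpansiveness give (1.5) with $c=0$ and $\kappa=\frac12$.

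Joint sequential weak continuity of $g$, which is customary for linesearch methods, implies (A2)(b). This follows by extracting weakly convergent subsequences in the second variable.

## 3 Main result

In this section $B$ is compact, $g$ and $S$ satisfy (A1)–(A3), and $\phi:\mathcal H\to\mathcal H$ is a contraction with constant $\xi\in[0,1)$. We fix three sequences, none of which depends on $g$ or $S$.

- Put $\varepsilon_n=1/(n+1)$.
- Let $\Delta=\{1,\frac12,\frac14,\dots\}$. Choose $(\tau_n,t_n,\mu_n)\in\Delta^3$ so that every triple occurs infinitely often. For example, take $(2^{-i},2^{-j},2^{-k})$, where $2^i,3^j,5^k$ are the highest powers of $2,3,5$ dividing $n+1$.
- Choose a non-empty countable subset of $\mathcal K$, dense if $\mathcal K$ is separable. Let $Q_1,Q_2,\dots$ list the balls with centre in this subset and positive rational radius, each ball occurring infinitely often.

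**Algorithm 1** (*Viscosity-type extragradient algorithm with relaxed cuts*)

**Initialization:** Choose $p_0\in\mathcal K$. Set $m=1$, $C_0=\mathcal H$ and $X_0=Q_1$, and start the anchor list as $(p_0)$.

**Iterative steps:** For $n\ge0$, proceed as follows.

**Step 1:** Compute
$$\begin{aligned}u_n&=P_{\mathcal K}p_n,& w_n&=\operatorname{prox}_{\tau_ng(u_n,\cdot)}(u_n),\\ y_n&=(1-t_n)u_n+t_nw_n,& v_n&=\operatorname{prox}_{\mu_ng(y_n,\cdot)}(u_n),\end{aligned}$$
and form the affine functions
$$\begin{aligned}\chi_n(x)&=\langle p_n-u_n,x-u_n\rangle,\\ \ell_n(x)&=g(y_n,v_n)+\mu_n^{-1}\langle u_n-v_n,x-v_n\rangle,\\ q_{n,k}(x)&=k^{-1}\|u_n-Su_n\|^2-\langle u_n-Su_n,u_n-x\rangle\qquad(k\ge1).\end{aligned}$$

**Step 2:** Put
$$C_{n+1}=\{x\in C_n:\ \chi_n(x)\le0,\ \ell_n(x)\le0,\ q_{n,2}(x)\le0\}.$$
If $C_{n+1}\cap Q_m\ne\emptyset$, set $p_{n+1}=P_{C_{n+1}}\phi(p_n)$ and $X_{n+1}=X_n$, and begin the next iteration. Otherwise go to Step 3.

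**Step 3:** Take an $\varepsilon_n$-cover of $Q_m$. Let $X_{n+1}$ consist of those $x\in X_n$ with $\chi_n(x)\le0$ for which some pair $(D,b)$ of the cover satisfies $x\in D$ and
$$\begin{aligned}\ell_n(x)&\le m\big(\|By_n-b\|+\varepsilon_n\big)^{1+1/m}&&\text{if }y_n\in2Q_m,\\ q_{n,m}(x)&\le m\big(\|Bu_n-b\|+\varepsilon_n\big)^{1/m}&&\text{if }u_n\in2Q_m.\end{aligned} \tag{3.1}$$
If $X_{n+1}\ne\emptyset$, obtain $p_{n+1}$ by applying the anchor rule to $X_{n+1}$. Otherwise increase $m$ by one, redefine $X_{n+1}=Q_m$, reset the anchor list to $(p_0)$, and set $p_{n+1}=p_0$.

We call the iterations that begin with a given value of $m$ *phase $m$*.

**Remark 3.1** Each $C_n$ is a polyhedron. Each $X_n$ is a finite union of intersections of a ball with a polyhedron, so it is weakly compact and the algorithm is well defined. Projecting onto one such piece, or testing it for emptiness, is a finite-dimensional convex program. It takes place in the span of the given point, the centre of the ball and the normals of the half-spaces. All subproblems are assumed to be solved exactly. For $B=0$, the single pair $(\mathcal H,0)$ is a cover, so there is only one piece.

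By Lemma 2.1,
$$\chi_n(x)\le0\quad\text{and}\quad\ell_n(x)\le g(y_n,x),\qquad\forall x\in\mathcal K. \tag{3.2}$$

We first show that a strong limit which satisfies the cuts is a solution.

**Theorem 3.1** *Let $\{p_n\}$ be any sequence in $\mathcal H$ with $p_n\to x$, and define the remaining quantities by Step 1. Suppose there are an integer $m\ge1$ and $\rho>0$ such that, for all large $n$, we have $\chi_n(x)\le0$ and*
$$\ell_n(x)\le m\big(\|B(y_n-x)\|+2\varepsilon_n\big)^{1+1/m}\quad\text{if }\|y_n-x\|\le\rho, \tag{3.3}$$
$$q_{n,m}(x)\le m\big(\|B(u_n-x)\|+2\varepsilon_n\big)^{1/m}\quad\text{if }\|u_n-x\|\le\rho. \tag{3.4}$$
*Then $u_n\to x$ and $x\in\Omega$.*

*Proof* From $\chi_n(x)\le0$ we get $\|p_n-u_n\|^2\le\langle p_n-u_n,p_n-x\rangle$. Hence $u_n\to x$ and $x\in\mathcal K$. By (3.4),
$$m^{-1}\|u_n-Su_n\|^2\le\|u_n-Su_n\|\,\|u_n-x\|+o(1).$$
So $u_n-Su_n\to0$, and $x\in\Lambda$ by (A3). It remains to prove that $x\in\Gamma$.

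**Case I: (A2)(a) holds.** Fix $\varepsilon\in(0,1)$. Choose $\delta\le\min\{1,\rho\}$ as in (A2)(a), so small that also
$$m(\|B\|s)^{1+1/m}\le\varepsilon s,\qquad 0\le s\le\delta. \tag{3.5}$$
Put $U=\{u\in\mathcal K:\|u-x\|\le\delta\}$. Fix $\tau\in\Delta$ with $\tau<\delta^2/16$. We let $n\to\infty$ through the indices with $(\tau_n,t_n,\mu_n)=(\tau,1,\tau)$. For these indices, $y_n=w_n$.

We claim that $\operatorname{prox}_{\tau g(a,\cdot)}(u_n)\in U$ whenever $a\in U$ and $\|u_n-x\|\le\delta/4$. If not, the segment from $x$ to this proximal point contains a point $w'$ with $\|w'-x\|=\delta$. By convexity, the proximal objective is no larger at $w'$ than at $x$. Thus
$$\begin{aligned}\frac{\delta^2}4\le\frac12\|w'-u_n\|^2-\frac12\|x-u_n\|^2&\le\tau\big(g(a,x)-g(a,w')\big)\\&\le\tau\big(g(w',x)+3\varepsilon\delta\big)\le4\tau,\end{aligned}$$
a contradiction. Applying the claim with $a=u_n$ and then with $a=w_n$ gives $w_n,v_n\in U$ for large $n$.

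Set $d_n=\|w_n-x\|+\|v_n-x\|$. Relations (3.3) and (3.5) give
$$\tau g(w_n,v_n)+\|x-v_n\|^2\le\tau\varepsilon d_n+o(1). \tag{3.6}$$
Lemma 2.1 and (2.2) give
$$\langle u_n-w_n,v_n-w_n\rangle\le\tau\big(g(u_n,v_n)-g(u_n,w_n)\big)\le\tau g(w_n,v_n)+2\tau\varepsilon d_n+o(1). \tag{3.7}$$
Moreover,
$$\langle x-w_n,v_n-w_n\rangle+\|x-v_n\|^2=\tfrac12\big(\|x-w_n\|^2+\|v_n-w_n\|^2+\|x-v_n\|^2\big)\ge\tfrac14d_n^2.$$
Adding (3.6) and (3.7) therefore yields $d_n^2\le12\tau\varepsilon d_n+o(1)$, whence
$$\limsup d_n\le12\tau\varepsilon. \tag{3.8}$$

Now let $v\in U$. By Lemma 2.1 and two applications of (2.2),
$$\begin{aligned}\tau^{-1}\langle u_n-w_n,v-w_n\rangle&\le g(w_n,v)+\varepsilon\big(\|u_n-w_n\|+\|w_n-v\|\big)\\&\le g(w_n,x)+g(x,v)+2\varepsilon\|v-x\|+3\varepsilon d_n+o(1).\end{aligned}$$
The left side is at least $-\tau^{-1}d_n\|v-x\|+o(1)$. With (3.8) we obtain
$$g(x,v)\ge-14\varepsilon\|v-x\|-36\tau\varepsilon^2-\sup\{g(w,x):w\in\mathcal K,\ \|w-x\|\le13\tau\}.$$
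Let $\tau\to0$ in $\Delta$. The supremum tends to zero by (A2)(a), so $g(x,v)\ge-14\varepsilon\|v-x\|$ on $U$. Since $g(x,\cdot)$ is convex and vanishes at $x$, this inequality extends to all $v\in\mathcal K$. Letting $\varepsilon\to0$ gives $x\in\Gamma$.

**Case II: (A2)(b) holds.** We first note that, for fixed $\tau>0$,
$$a_n\to a\text{ in }\mathcal K\quad\Longrightarrow\quad\operatorname{prox}_{\tau g(a_n,\cdot)}(u_n)\to\operatorname{prox}_{\tau g(a,\cdot)}(x). \tag{3.9}$$
Indeed, the proximal objectives $F_n$ converge to the limiting objective $F$ uniformly on bounded sets. Let $\bar w$ minimize $F$. If the minimizer of $F_n$ is farther than $\delta$ from $\bar w$, convexity gives $w'\in\mathcal K$ with $\|w'-\bar w\|=\delta$ and $F_n(w')\le F_n(\bar w)$. But $F(w')\ge F(\bar w)+\delta^2/2$, so this is impossible for large $n$.

Put $w=\operatorname{prox}_{g(x,\cdot)}(x)$ and $x_t=x+t(w-x)$. Fix $t,\mu\in\Delta$ with $t\|w-x\|<\rho$. Along the indices with $(\tau_n,t_n,\mu_n)=(1,t,\mu)$, (3.9) gives
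$$w_n\to w,\qquad y_n\to x_t,\qquad v_n\to v^\mu:=\operatorname{prox}_{\mu g(x_t,\cdot)}(x).$$
Using (A2)(b) and lower semicontinuity in (3.3), we get
$$g(x_t,v^\mu)+\mu^{-1}\|x-v^\mu\|^2\le m\big(t\|B(w-x)\|\big)^{1+1/m}.$$
The function $g(x_t,\cdot)$ has a continuous affine minorant, so this forces $v^\mu\to x$ as $\mu\to0$. Lower semicontinuity then gives
$$g(x_t,x)\le m\big(t\|B(w-x)\|\big)^{1+1/m}.$$
By convexity, $0=g(x_t,x_t)\le(1-t)g(x_t,x)+t\,g(x_t,w)$. Dividing by $t$ and letting $t\to0$ gives $g(x,w)\ge0$.

On the other hand, Lemma 2.1 with $v=x$ gives $g(x,w)\le-\|x-w\|^2$. Hence $w=x$, and Lemma 2.1 now shows that $x\in\Gamma$. □

**Remark 3.2** Case I uses only the triples $(\tau,1,\tau)$, and the parameter schedule is used nowhere else. Under (A2)(a) we may therefore take $t_n=1$ and $\mu_n=\tau_n$, with each value in $\Delta$ occurring infinitely often. The points $w_n,v_n$ are then given by the formulas in (1.4).

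**Theorem 3.2** *Under Assumption 2.1, Algorithm 1 has only finitely many phases.*

*Proof* By (A4), there are a listed ball $Q$ and a point $z\in\Omega\cap Q$ which is $B$-Minty on $2Q$. Under the first alternative of (A4), any listed ball containing $z$ will do. Under the second, take a sufficiently small one.

Let $c,\kappa,\alpha$ be the corresponding constants. Choose $s_0\ge1$ with $\|B(u-z)\|\le s_0$ on $2Q$. Since $Q$ is listed infinitely often, there is $m$ with
$$Q_m=Q,\qquad m\ge\max\{1/\alpha,\ 1/\kappa,\ cs_0^\alpha\}.$$
Then $cs^\alpha\le ms^{1/m}$ for $0\le s\le s_0$.

Suppose phase $m$ is reached. It starts with $z\in X_n=Q_m$, and Step 2 leaves $X_n$ unchanged. In Step 3, choose a pair $(D,b)$ with $z\in D$, so that $\|Bz-b\|\le\varepsilon_n$. By (3.2), $\chi_n(z)\le0$. If $y_n\in2Q_m$, then
$$\ell_n(z)\le g(y_n,z)\le m\|B(y_n-z)\|^{1+1/m}\le m\big(\|By_n-b\|+\varepsilon_n\big)^{1+1/m}.$$
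If $u_n\in2Q_m$, then $1/m\le\kappa$ gives
$$q_{n,m}(z)\le c\|B(u_n-z)\|^\alpha\le m\big(\|Bu_n-b\|+\varepsilon_n\big)^{1/m}.$$
Thus $z\in X_n$ implies $z\in X_{n+1}$, and phase $m$ never ends. □

**Theorem 3.3** *Let $B$ be compact and let Assumption 2.1 hold. Then the sequence $\{u_n\}$ generated by Algorithm 1 converges strongly to a point $x\in\Omega$.*

*If, in addition, $g$ is pseudomonotone and $S$ is quasi-nonexpansive, then $\Omega$ is closed and convex, and $x$ is the unique point with $x=P_\Omega\phi(x)$.*

*Proof* By Theorem 3.2 there is a last phase $m$. Since the sets $C_n$ decrease, there are two cases.

**Case I: $C_n\cap Q_m\ne\emptyset$ for all $n$.** By weak compactness, $C_\infty=\bigcap_nC_n$ is non-empty. Let $x$ be the fixed point of the contraction $P_{C_\infty}\phi$. Throughout the last phase,
$$\|p_{n+1}-x\|\le\xi\|p_n-x\|+\|P_{C_{n+1}}\phi(x)-P_{C_\infty}\phi(x)\|.$$
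The last term tends to zero by Lemma 2.2, so $p_n\to x$. Since $x\in C_\infty$, the hypotheses of Theorem 3.1 hold with $2$ in place of $m$. Hence $u_n\to x\in\Omega$.

**Case II: $C_n\cap Q_m=\emptyset$ for all large $n$.** From some iteration on, Step 3 is always performed. The anchor rule is then applied, without resets, to decreasing non-empty weakly compact sets. By Lemma 2.3, $p_n$ converges strongly to a point $x$ lying in all these sets. In particular, $x\in Q_m$.

For each large $n$, we thus have $\chi_n(x)\le0$, and (3.1) holds for a pair $(D,b)$ with $\|Bx-b\|\le\varepsilon_n$. Let $\rho$ be the radius of $Q_m$. Every point within distance $\rho$ of $x$ lies in $2Q_m$, so (3.1) implies (3.3) and (3.4). Theorem 3.1 gives $u_n\to x\in\Omega$.

This proves the first assertion. Now let $g$ be pseudomonotone and $S$ quasi-nonexpansive. Then $\Omega$ is contained in the closed convex set
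$$\Omega'=\{z\in\mathcal K:\ g(u,z)\le0\text{ and }\|Su-z\|\le\|u-z\|\text{ for all }u\in\mathcal K\}.$$
By (2.1) and (3.2), each $z\in\Omega'$ satisfies the three inequalities of Step 2, whatever the sequence $\{p_n\}$ is. Theorem 3.1 with $p_n\equiv z$ shows that $z\in\Omega$. Hence $\Omega=\Omega'$, and $\Omega\subset C_n$ for all $n$.

Case II is now impossible, because its limit would lie in $\Omega\cap Q_m\subset C_n\cap Q_m$. In Case I we have $x=P_{C_\infty}\phi(x)$ and $x\in\Omega\subset C_\infty$. Therefore $x=P_\Omega\phi(x)$. This point is unique because $P_\Omega\phi$ is a contraction. □

## 4 Applications

In this section $B$ is compact.

**Application to compact perturbations of monotone and nonexpansive problems:**

**Corollary 4.1** *Let (A1) and (A2) hold and let $\Omega\ne\emptyset$. Suppose that on each bounded subset of $\mathcal K$ there are $c,\alpha>0$ with*
$$g(u,v)+g(v,u)\le c\|B(u-v)\|^{1+\alpha},\qquad\|Su-Sv\|\le\|u-v\|+c\|B(u-v)\|^\alpha.$$
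*Then $\{u_n\}$ converges strongly to a point of $\Omega$.*

*Proof* The mapping $S$ is continuous, so (A3) holds. Take $v=z\in\Omega$. The first inequality in (1.5) follows from $g(z,u)\ge0$. Squaring the second hypothesis gives
$$\|Su-z\|^2\le\|u-z\|^2+c'\|B(u-z)\|^\alpha$$
on each bounded set, for a suitable $c'$. By (2.1), (A4) holds with $\kappa=\frac12$, and Theorem 3.3 applies. □

This covers $S=T+F\circ B$, where $T$ is nonexpansive and $F:\mathcal Y\to\mathcal H$ is Hölder continuous on bounded sets. There is no smallness condition on $F$.

**Application to nonmonotone variational inequality problems:**

Let $\mathcal A:\mathcal K\to\mathcal H$ be continuous and put $g(u,v)=\langle\mathcal Au,v-u\rangle$. Then $\Gamma$ is the solution set $VI(\mathcal A,\mathcal K)$ of the variational inequality. Condition (A1) is clear. Condition (A2)(a) follows from continuity and the identity
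$$g(u,w)-g(u,v)-g(v,w)=\langle\mathcal Au-\mathcal Av,w-v\rangle. \tag{4.1}$$
With the parameters of Remark 3.2, the proximal steps become
$$w_n=P_{\mathcal K}(u_n-\tau_n\mathcal Au_n),\qquad v_n=P_{\mathcal K}(u_n-\tau_n\mathcal Aw_n).$$
Corollary 4.1 with $S=I$ gives the following.

**Corollary 4.2** *Let $\mathcal A$ be continuous and $VI(\mathcal A,\mathcal K)\ne\emptyset$. Suppose that on each bounded subset of $\mathcal K$ there are $c,\alpha>0$ with*
$$\langle\mathcal Au-\mathcal Av,u-v\rangle\ge-c\|B(u-v)\|^{1+\alpha}.$$
*Then the sequence $\{u_n\}$ generated with $S=I$ converges strongly to a point of $VI(\mathcal A,\mathcal K)$.*

For instance, let $\mathcal O\subset\mathbb R^d$ be a bounded Lipschitz domain, with $d\in\{2,3\}$. Let $\mathcal K=\mathcal H$ be the space of divergence-free fields in $H_0^1(\mathcal O)^d$. For $\nu>0$ and $f\in\mathcal H^*$, the stationary Navier–Stokes operator is given by
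$$\langle\mathcal Au,h\rangle=\nu\int_{\mathcal O}\nabla u:\nabla h+\int_{\mathcal O}(u\cdot\nabla)u\cdot h-f(h).$$
It is continuous, and it has a zero for every $\nu$ and $f$; see [18] and [27, Chapter II]. For $h=u-v$,
$$\langle\mathcal Au-\mathcal Av,h\rangle=\nu\|\nabla h\|_{L^2}^2+\int_{\mathcal O}(h\cdot\nabla)v\cdot h\ge-\|\nabla v\|_{L^2}\|h\|_{L^4}^2.$$
Take for $B$ the compact embedding into $L^4$. Then the whole sequence $\{u_n\}$ converges in $H^1$ to a weak solution, with no small-data or uniqueness assumption.

In finite dimension, no monotonicity-type hypothesis remains.

**Corollary 4.3** *Let $\mathcal H=\mathbb R^d$ and $B=I$, and let $\mathcal A$ and $S$ be continuous. Suppose there are $z\in\Omega=VI(\mathcal A,\mathcal K)\cap\Lambda$, $L>0$ and $\alpha\in(0,1]$ such that*
$$\|\mathcal Au-\mathcal Az\|+\|Su-z\|\le L\|u-z\|^\alpha$$
*for all $u\in\mathcal K$ near $z$. Then $\{u_n\}$ converges to a point of $\Omega$.*

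*Proof* Near $z$ we have $g(u,z)\le\langle\mathcal Au-\mathcal Az,z-u\rangle\le L\|u-z\|^{1+\alpha}$ and $\|u-Su\|\le(1+L)\|u-z\|^\alpha$. Thus (1.5) holds near $z$ with $\kappa=1$ and a suitable $c$. Apply Theorem 3.3. □

## 5 Illustrations and sharpness

The illustrations in this section are analytic. For an orthonormal sequence $\{e_i\}_{i\ge0}$, we write $u^{(i)}=\langle u,e_i\rangle$ and $\|u\|_\infty=\sup_i|u^{(i)}|$.

**Example 5.1** Let $\mathcal K=\mathcal H=\ell^2$, $S=I$ and
$$\mathcal Au=\big((u^{(0)})^2-1\big)^2e_0+\sum_{i\ge1}\frac{u^{(i)}}{i}\,e_i.$$
Then $\Omega=\{e_0,-e_0\}$. For $z\in\Omega$ and small $s>0$ we have $g(z-se_0,z)>0$. So neither solution is a Minty solution, even locally. However,
$$g(u,z)\le\big(u^{(0)}+z^{(0)}\big)^2\,\big|u^{(0)}-z^{(0)}\big|^3,$$
and Theorem 3.3 applies with $Bu=u^{(0)}$.

For $\phi(u)=-u/2$, the point of $\Omega$ nearest to $\phi(z)$ is $-z$. Thus the equation $x=P_\Omega\phi(x)$ has no solution, and it cannot be added to the first assertion of Theorem 3.3.

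We now show that the conditions on the defect are needed for every method. By a *method* we mean a deterministic rule which, at step $n$, names a query point $x_n\in\mathcal K$ and an approximation $u_n\in\mathcal H$. Both may be arbitrary functions of $\mathcal K$ and the earlier answers. The answer to the query is the whole function $g(x_n,\cdot)$ together with $Sx_n$. Procedures with finitely many queries per iteration, including (1.4) and Algorithm 1, take this form after repeating approximations.

**Theorem 5.1** *Let $\mathcal K$ be the closed linear span of an orthonormal sequence $\{e_i\}_{i\ge0}$, and let $S=I$. For every method there is a weakly continuous function $f:\mathcal K\to[0,\infty)$ with $|f(u)-f(v)|\le\|u-v\|_\infty$ such that*
$$g(u,v)=f(u)\langle e_0,v-u\rangle$$
*has the following properties.*

(i) *$\Omega\ne\emptyset$, but $\{u_n\}$ does not converge weakly to a point of $\Omega$.*

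(ii) *There is a compact linear operator $B_0$ on $\mathcal H$ such that every $z\in\Omega$ is $B_0$-Minty on every bounded set.*

*Proof* For each sign $\sigma\in\{1,-1\}$ we build a finite or infinite chain of functions
$$f_{\sigma,k}=\max\{2^{-k},r_{\sigma,k}\},\qquad k=0,1,\dots,$$
starting from $r_{\sigma,0}(u)=|u^{(0)}-\sigma|$.

At step $n$, answer the query as if $f$ were the minimum of the functions built so far. Then put $\sigma=-1$ if $u_n^{(0)}\ge0$, and $\sigma=1$ otherwise. Let $k$ be the last index in the chain of sign $\sigma$. Choose a previously unused index $i=i(\sigma,k)\ge1$ with $|x_j^{(i)}|\le2^{-k}$ for all $j\le n$. This is possible because the coordinates of each $x_j$ tend to zero. Extend the chain by
$$r_{\sigma,k+1}(u)=\max\big\{r_{\sigma,k}(u),\ |u^{(i)}-2^{1-k}|\big\}.$$
Let $f$ be the infimum of all the functions $f_{\sigma,k}$ that are eventually built.

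The choice of $i$ gives $f_{\sigma,k+1}(x_j)\ge f_{\sigma,k}(x_j)$ for $j\le n$. Hence $f$ agrees with every answer, and the run just described is the run of the method on $g$.

Each $f_{\sigma,k}$ is weakly continuous and $1$-Lipschitz for $\|\cdot\|_\infty$. So $f$ has the same Lipschitz bound. For $l\ge k$,
$$f_{\sigma,l}\ge r_{\sigma,k}\ge f_{\sigma,k}-2^{-k}. \tag{5.1}$$
Thus $f$ is within $2^{-k}$ of the minimum of the finitely many functions of index at most $k$. It is therefore weakly continuous.

Since $\mathcal K$ is a linear space, $\Omega=\{f=0\}$. By (5.1) and $f_{\sigma,k}\ge2^{-k}$, we have $f(z)=0$ exactly when, for some $\sigma$, the chain of sign $\sigma$ is infinite and $r_{\sigma,k}(z)=0$ for all $k$. In that case $z^{(0)}=\sigma$. At least one chain is infinite, and for its sign
$$\sigma e_0+\sum_{k\ge0}2^{1-k}e_{i(\sigma,k)}\in\Omega.$$

Suppose that $u_n\rightharpoonup z\in\Omega$, and put $\sigma=z^{(0)}$. Then $u_n^{(0)}\to\sigma$, so eventually only the chain of sign $-\sigma$ is extended. The chain of sign $\sigma$ is then finite, contradicting $z\in\Omega$. This proves (i).

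For (ii), put $B_0e_0=e_0$ and $B_0e_{i(\sigma,k)}=2^{-k}e_{i(\sigma,k)}$, and let $B_0$ vanish on the orthogonal complement of these vectors. This operator is compact. Let $z\in\Omega$, $\sigma=z^{(0)}$ and $s=\|B_0(u-z)\|$. Then $r_{\sigma,k}(u)\le2^ks$, so
$$f(u)\le\inf_{k\ge0}\max\{2^{-k},2^ks\}\le2\max\{\sqrt s,s\}.$$
Also $|u^{(0)}-z^{(0)}|\le s$. Hence $g(u,z)\le2\max\{s^{3/2},s^2\}$, which gives the first inequality of (1.5) on bounded sets with $\alpha=\frac12$. The second is trivial because $S=I$. □

By (4.1), these bi-functions are of Lipschitz type. They are also weakly continuous in the first variable and affine in the second. So they satisfy (A1)–(A3), and every hypothesis of [15] other than pseudomonotonicity.

**Corollary 5.1**

(i) *Fix a bounded linear operator $B:\mathcal H\to\mathcal Y$. A method converging strongly to a point of $\Omega$ on every problem that satisfies Assumption 2.1 exists if and only if $B$ is compact. The same holds with weak convergence in place of strong convergence.*

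(ii) *If $\dim\mathcal H=\infty$, no single method has this property for all compact $B$.*

(iii) *If $\dim\mathcal H=\infty$ and the exponent $1+\alpha$ in (1.5) is replaced by $1$, then there is a rank-one operator $B$ for which no method has this property.*

*Proof* In Theorem 5.1, every $z\in\Omega$ satisfies
$$g(u,z)\le\|u-z\|_\infty\,|u^{(0)}-z^{(0)}|,\qquad\forall u\in\mathcal K. \tag{5.2}$$
Taking $Bu=u^{(0)}$ proves (iii). Assertion (ii) follows from Theorem 5.1(ii). The "if" part of (i) is Theorem 3.3.

Finally, suppose that $B$ is not compact. Then it has positive distance from the finite-rank operators. We can therefore choose inductively an orthonormal sequence with $\|Be_i\|\ge\gamma>0$. The sequence $\{Be_i\}$ is weakly null.

By the Bessaga–Pełczyński selection principle [3, 6], a weakly null sequence in a Banach space that is bounded away from zero has a basic subsequence. Pass to such a subsequence, with basis constant $M$, and let $\mathcal K$ be the closed span of the corresponding $e_i$. Then
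$$\|h\|_\infty\le\frac{2M}{\gamma}\|Bh\|,\qquad\forall h\in\mathcal K.$$
By (5.2), the problems of Theorem 5.1 on this $\mathcal K$ satisfy (A4) with $\alpha=1$. Every method fails on one of them. □
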